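Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Lower Bounds on the Size of Separable Concave Duals over an Intersection of Convex Sets

**Abstract.** Bauschke proved that the Deutsch–Li–Swetits dual for minimizing a coercive convex function over an intersection of $m$ closed convex sets has no gap, although it may have no solution. In $\mathbb R^n$, this dual has $mn$ variables. We consider all duals which, like it, are sums of concave terms, each depending monotonically on the objective alone or on one set alone. None with fewer than $mn$ variables is free of gaps. If such a dual is semialgebraic and always attains the primal value, then it has at least $m^2n^2/72$ variables, provided that $m\ge2$ and $n\ge2m^3$. Facial reduction matches this bound up to an absolute constant.

**Key Words.** Convex optimization, Fenchel duality, dual attainment, facial reduction, lower bounds.

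## 1. Introduction

Bauschke (Ref. 1) settled a conjecture of Deutsch, Li, and Swetits (Ref. 2) with a theorem that contains the following statement.

**Theorem 1.1.** See Ref. 1, Theorem 2.1. Let $C_1,\dots,C_m$ be closed convex sets in a real Hilbert space $X$, with intersection $C$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with
$$\operatorname{int}(\operatorname{dom}f)\cap C\ne\varnothing,\qquad 0\in\operatorname{int}(\operatorname{dom}f^*).$$
Consider the problems[1]
$$\text{(OP1)}\quad \alpha:=\inf_{x\in C}f(x),$$
$$\text{(OP3)}\quad \gamma:=\sup_{(y_1,\dots,y_m)\in X^m}\Big[-f^*\Big(-\sum_{i=1}^m y_i\Big)-\sum_{i=1}^m\iota_{C_i}^*(y_i)\Big].$$
Then, (OP1) has a solution $\bar x$, and $\alpha=\gamma$. The value $\gamma$ is attained exactly when
$$0\in\partial f(\bar x)+\sum_{i=1}^mN_{C_i}(\bar x).\tag{1}$$

[1] The labels are those of Ref. 1. We write $\iota_S^*$ for the support function of $S$ and $N_S(x)$ for its normal cone at $x$. Below, $\succeq$ is the lexicographic order, $\operatorname{cone}P$ is the convex cone generated by $P$, and $\operatorname{rk}P$ is the dimension of the span of $P$.

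The merit of (OP3) is that it is a concave maximization problem in which $f$ and each $C_i$ occur in separate terms. We ask how far Theorem 1.1 can be improved in $X=\mathbb R^n$ if this structure is kept. Can the product space $X^m$ be replaced by a smaller one? How large must it become if the dual is to be attained without condition (1)?

Duals that are always attained can be built by the facial reduction of Borwein and Wolkowicz (Ref. 3). Ramana (Ref. 4) gave an explicit one for semidefinite programs, and Liu and Pataki (Ref. 5) gave one for general conic programs. Adapted to (OP1), the construction in Ref. 5 has about $m^2n^2$ variables. Examples that need many reduction steps (Ref. 6) limit this particular method, but do not exclude smaller duals of another kind.

The closest lower bounds that we know concern other models. Mount and Reiter (Ref. 7) show that ordinary prices form a smallest message space for exchange economies. Ryu (Ref. 8) and Malitsky and Tam (Ref. 9) show that frugal resolvent splitting of $m$ operators needs $m-1$ copies of $X$. These results do not address the cost of attainment when multipliers fail to exist.

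Within the class of separable duals defined below, we prove that (OP3) has the least possible size. For semialgebraic members of the class and $n\ge2m^3$, we prove that attainment costs a number of variables of order exactly $m^2n^2$. The factor $m^2$ is the main point. Two sets need only $O(n^2)$ variables, so the cost of attainment, unlike that of closing the gap, grows faster than the number of sets.

## 2. New Results

Fix $X=\mathbb R^n$ and $m\ge2$. An *instance* is a tuple $(f,C_1,\dots,C_m)$ that satisfies the hypotheses of Theorem 1.1.

**Definition 2.1.** A *separable dual of size $D$* assigns functions
$$\varphi_0(f,\cdot),\ \varphi_1(S,\cdot),\dots,\varphi_m(S,\cdot):\mathbb R^D\to[-\infty,+\infty]$$
to each objective $f$ and each nonempty closed convex set $S$, subject to the following rules.

(D1) *Concavity.* Each of these functions has a convex hypograph.

(D2) *Monotonicity.* If $S'\subset S$, then $\varphi_i(S',\cdot)\ge\varphi_i(S,\cdot)$. If $g\ge f+c$ with $c\in\mathbb R$, then $\varphi_0(g,\cdot)\ge\varphi_0(f,\cdot)+c$.

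(D3) *Weak Duality.* For every instance and every $w\in\mathbb R^D$,
$$\Phi(w):=\varphi_0(f,w)+\sum_{i=1}^m\varphi_i(C_i,w)\le\alpha,$$
where the sum is $-\infty$ if any term is.

The dual is *gap-free* if $\sup\Phi=\alpha$ for every instance, and *exact* if this supremum is also attained. It is *semialgebraic* if, whenever $\operatorname{epi}f,C_1,\dots,C_m$ vary in a semialgebraic family of instances, the hypographs of the $m+1$ terms form semialgebraic families in the same parameters.

For example, let $c_0,\dots,c_m:X\times\mathbb R^D\to\mathbb R$ be concave in $w$, with $\sum_{i=0}^m c_i\le0$. Then,
$$\varphi_0(f,w)=\inf_{x\in X}[f(x)+c_0(x,w)],\qquad\varphi_i(S,w)=\inf_{x\in S}c_i(x,w)$$
is a separable dual, and it is semialgebraic if the $c_i$ are. The dependence on $x$ may be nonlinear. Bilinear couplings give (OP3).

**Theorem 2.1.** Let $m\ge2$, $n\ge1$, and $\kappa:=\binom{m-1}{2}+1$.

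(i) Every gap-free separable dual has size $D\ge mn$, the size of (OP3).

(ii) Every exact semialgebraic separable dual has size
$$D\ge\kappa Rbd-m,\tag{2}$$
for all positive integers $R,b,d$ with
$$R(b+m-1)+d+1\le n,\qquad 2\kappa b\le d+1.\tag{3}$$
In particular, $D\ge m^2n^2/72$ whenever $n\ge2m^3$.

(iii) There is an exact semialgebraic separable dual of size $mn+(m-1)^2n(n+1)$, which is at most $2m^2n^2$.

Statement (iii) adapts Ref. 5, Theorem 2, and is included to show that (ii) has the right order.

**Proof.** There are eight parts; Parts 3–7 prove (ii).

*Part 1. Certificates.* Let $E:=\mathbb R^{1+D+m}$. If $\Phi(w)$ is finite for some instance, we call
$$p:=(1,w,\varphi_1(C_1,w),\dots,\varphi_m(C_m,w))\in E$$
a *certificate* of that instance, with *value* $\Phi(w)$.

Take finitely many instances $(f_s,C_1^s,\dots,C_m^s)$ with real-valued objectives, and certificates $p_s=(1,w_s,a_{1s},\dots,a_{ms})$ with values $\Phi_s$. We claim that, for $x\in X$ and $\mu_s\ge0$,
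$$\sum_s\mu_sp_s\in\bigcap_{i=1}^m\operatorname{cone}\{p_s:x\in C_i^s\}\quad\Longrightarrow\quad\sum_s\mu_s[f_s(x)-\Phi_s]\ge0.\tag{4}$$

We may assume that $\sum_s\mu_s=1$ and write $\sum_s\mu_sp_s=(1,w,a_1,\dots,a_m)$. For each $i$, this point is a convex combination of certificates with $x\in C_i^s$. Hence, (D1) and (D2) give $\varphi_i(\{x\},w)\ge a_i$.

Put $g:=\max_s[f_s-f_s(x)]$. Then, $(g,\{x\},\dots,\{x\})$ is an instance with optimal value $0$. By (D2),
$$\varphi_0(g,w_s)\ge\Phi_s-f_s(x)-\sum_ia_{is}.$$
By (D1), therefore,
$$\varphi_0(g,w)\ge\sum_s\mu_s[\Phi_s-f_s(x)]-\sum_ia_i.$$
Adding the $m+1$ estimates and using (D3) proves (4).

*Part 2. Statement (i).* Let $\Delta$ be a simplex with vertices $x_0,\dots,x_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$. For $1\le j\le m$ and $0\le l\le n$, define instance $(j,l)$ by
$$f=\operatorname{dist}^2(\cdot,\Delta)-\lambda_l,\qquad C_j=\Delta\cap\{\lambda_l=0\},\qquad C_i=\Delta\quad(i\ne j).$$
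Let instance $0$ have $f=\operatorname{dist}^2(\cdot,\Delta)$ and all sets equal to $\Delta$. Each of these instances has optimal value $0$. Choose certificates $p_s$ of value at least $-\varepsilon$, where $0<(n+1)\varepsilon<1/2$.

By (4) and the Farkas lemma, for each $k$ there are linear functionals $\ell_{1k},\dots,\ell_{mk}$ on $E$ such that, for all $s$,
$$\ell_{ik}(p_s)\ge0\ \text{ if }x_k\in C_i^s,\qquad\sum_i\ell_{ik}(p_s)\le f_s(x_k)+\varepsilon.$$
Consider the matrix $(\ell_{ik}(p_s))$. In column $(j,l)$, all entries outside row $(j,l)$ are nonnegative, and the column sum is less than $-1/2$. In column $0$, all entries are nonnegative, and their sum is less than $1/2$.

Append a row $0$, given by one half of the first coordinate on $E$. The resulting square matrix is strictly diagonally dominant by columns, so the certificates are linearly independent. Thus, $m(n+1)+1\le1+D+m$, which is (i).

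*Part 3. The Instances for (ii).* We use the following standard facts (Refs. 10–11).

- Sets defined from semialgebraic data by first-order formulas are semialgebraic.
- A semialgebraic set without interior is nowhere dense.
- A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- A semialgebraic map on an open set is analytic on a dense open subset.

They yield a *selection principle*. If every point of a nonempty open set satisfies one of finitely many semialgebraic existence statements, then one of these statements holds throughout some open box, with witnesses that depend on the point analytically and semialgebraically.

Put $q:=m-1$ and $J:=R(b+q)+1$. We first construct a closed convex semialgebraic set $L\subset\mathbb R^J$ such that
$$u\in L\Rightarrow u\succeq0,\qquad u\succeq0\Rightarrow\varepsilon u\in L\ \text{ for all small }\varepsilon>0.\tag{5}$$
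We use nested squares, as in the usual examples of high singularity degree (Ref. 6):
$$g_{J+1}:=0,\qquad g_k(u):=\max\{0,g_{k+1}(u)^2-u_k\},\qquad L:=\{g_1=0\}.$$
Each $g_k$ is nonnegative and convex, with $g_k(0)=0$ and $g_k(\varepsilon u)=O(\varepsilon)$. If $u_k$ is the first nonzero entry of $u$, then $g_1(u)=g_k(u)^{2^{k-1}}$. This is positive if $u_k<0$. If $u_k>0$, then $g_k(\varepsilon u)=0$ for small $\varepsilon$. This proves (5).

By (3), we may name some of the coordinates of $x\in X$ as
$$\eta^t\in\mathbb R^b,\quad z^t\in\mathbb R^q\quad(1\le t\le R),\qquad\xi\in\mathbb R^d,\qquad\sigma\in\mathbb R.$$
Given matrices $U^t\in\mathbb R^{b\times d}$ and permutations $\pi^t$ of $\{1,\dots,q\}$, put $T^t:=U^t\xi-\eta^t$ and
$$B_m^t:=(-T^t,-z_1^t,\dots,-z_q^t),$$
$$B_i^t:=(-z_1^t,\dots,-z_{k-1}^t,\ T^t,\ z_k^t,\ -z_{k+1}^t,\dots,-z_q^t),\qquad\text{if }i=\pi^t(k).$$
Define
$$C_i:=\{x:(B_i^1,\dots,B_i^R,-\sigma)\in L\},\qquad f(x):=\tfrac12\|x\|^2-\sigma.$$

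Let $x\in C$. By (5), the sets with indices $\pi^1(1)$ and $m$ force $T^1=0$. Those with indices $\pi^1(k)$ and $m$ then force $z_k^1=0$, successively for $k=1,\dots,q$. Repeating this for $t=2,\dots,R$, we arrive at $\sigma\le0$. Since $0\in C$, each of these instances has $\alpha=0$.

By exactness and the selection principle, there is an open box $\Omega^1\times\cdots\times\Omega^R$ on which, for every choice of permutations, a certificate of value $0$ is an analytic semialgebraic function of $(U^1,\dots,U^R)$. Only these certificates are used from now on.

Fix $t$, and suppose that the matrices and permutations with superscripts less than $t$ have been chosen. Drop the superscript $t$. Collect the later permutations in $\rho$ and the later matrices in $\theta\in\Theta$; for $t=R$, the box $\Theta$ is a point. Write the certificates as $p_{\pi,\rho}(U,\theta)$. For an initial segment $v$ of a permutation and for $S\subset\Omega$, let
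$$P_v(S):=\{p_{\pi,\rho}(U,\theta):\pi\text{ begins with }v,\ U\in S,\ \rho\text{ and }\theta\text{ arbitrary}\}.$$
We shall find a permutation $\pi$ and a matrix $U\in\Omega$ with
$$\operatorname{rk}P_\pi(\{U\})\le\operatorname{rk}P_\varnothing(\Omega)-\kappa bd.\tag{6}$$
The set $P_\pi(\{U\})$ is the set $P_\varnothing(\Omega)$ of the next stage. After $R$ stages, one nonzero vector remains. Hence, (6) gives $1+D+m\ge1+\kappa Rbd$, which is (2).

*Part 4. Counting Functionals.* A *test* is a pair $\tau=(\eta,\xi)$ with $\xi\ne0$ and $\eta\in\Omega\xi$. The tests form an open semialgebraic set. Put $Z_0:=\Omega$ and, for $1\le h\le b$,
$$Z_h:=\{U\in Z_{h-1}:(U\xi-\eta)_h=0\},\qquad Z_h^+:=\{U\in Z_{h-1}:(U\xi-\eta)_h>0\}.$$
These sets depend on $\tau$. They are nonempty, convex, and relatively open, and $Z_h\subset\operatorname{cl}Z_h^+$.

Fix one map $p=p_{\pi,\rho}$. For $U\in\Omega$, let $W_h(U)$ be the span of all $p(U',\theta)$ such that $\theta\in\Theta$ and $U'\in\Omega$ has the same first $h$ rows as $U$.

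**Claim A.** Let $O$ be a nonempty open set of tests, and let $H\subset\{1,\dots,b\}$. For $h\in H$, let the linear functional $\ell_\tau^h$ depend analytically on $\tau\in O$. Suppose that each $\ell_\tau^h\circ p$ vanishes on $Z_b\times\Theta$, but not identically on $Z_{h-1}\times\Theta$. Then, there is $U\in\Omega$ such that, for each $h\in H$, the family
$$\{\ell_\tau^h:\tau=(U\xi,\xi)\in O\}$$
contains $d$ functionals that are linearly independent on $W_{h-1}(U)$. If also $\ell_\tau^h\circ p\ge0$ on $Z_{h-1}\times\Theta$ for all $\tau\in O$, then $d$ may be replaced by $d(d+1)/2$.[2]

[2] That nonnegativity with many zeros forces a large dimension is familiar from the bound of Perles for neighborly embeddings; see Ref. 12.

To prove the claim, choose a small open box $Q$ of triples $(\xi,U,\theta)$ with $(U\xi-T,\xi)\in O$ for all $T$ in a small ball about $0\in\mathbb R^b$. For such $T$ with $T_1=\cdots=T_{h-1}=0$, define the analytic function
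$$G_h(\xi,U,\theta,T):=\ell^h_{(U\xi-T,\xi)}(p(U,\theta)).$$
It vanishes at $T=0$. It is not identically zero, for otherwise some $\ell_\tau^h\circ p$ would vanish on a nonempty relatively open part of $Z_{h-1}\times\Theta$, and hence on all of it.

Expand $G_h$ in powers of $T$. Let $\Gamma_h(\xi,U,\theta;T)$ be the lowest homogeneous part that is not identically zero on $Q$, and let $\nu_h\ge1$ be its degree. Under the nonnegativity assumption, $G_h\ge0$, so $\nu_h$ is even.

Choose $u_h\in\mathbb R^b$, with its first $h-1$ entries zero, such that $\Gamma_h(\cdot\,;u_h)\not\equiv0$. By analyticity, there is $(\xi_0,U,\theta)\in Q$ at which all these functions, $h\in H$, are nonzero. For $\xi$ near $\xi_0$ and small $\delta\in\mathbb R^d$,
$$\begin{aligned}\ell^h_{(U\xi,\xi)}\big(p(U+u_h\delta^\top,\theta)\big)&=G_h(\xi,U+u_h\delta^\top,\theta,\langle\delta,\xi\rangle u_h)\\&=\Gamma_h(\xi,U,\theta;u_h)\,\langle\delta,\xi\rangle^{\nu_h}+O(\|\delta\|^{\nu_h+1}).\end{aligned}$$
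The certificates on the left lie in $W_{h-1}(U)$. As $\xi$ runs through an open set, the powers $\langle\cdot,\xi\rangle^{\nu_h}$ span all forms of degree $\nu_h$ in $d$ variables. That space has dimension at least $d$, and at least $d(d+1)/2$ if $\nu_h\ge2$. Claim A follows.

*Part 5. Exceptional Tests.* Call a test *exceptional* if there are $\pi$, $\rho$, $h\in\{1,\dots,b\}$, and a linear functional $\ell$ vanishing on $P_\pi(Z_b)$, such that $\ell\circ p_{\pi,\rho}$ is nonnegative and not identically zero on $Z_{h-1}\times\Theta$.

Suppose that the set of exceptional tests has an interior point. On some open box, we may take $\pi,\rho,h$ fixed and $\ell$ analytic in $\tau$. Claim A gives a matrix $U$ and $d(d+1)/2$ functionals that are independent on the span of $P_\varnothing(\Omega)$. They belong to tests for which $U\in Z_b$, so they vanish on $P_\pi(\{U\})$. Since $d(d+1)/2\ge\kappa bd$ by (3), we obtain (6).

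We may therefore assume that some nonempty open set consists of nonexceptional tests. For these tests, all $\pi,\rho$, and $0\le h\le b$,
$$\ell=0\text{ on }P_\pi(Z_b)\ \text{ and }\ \ell\circ p_{\pi,\rho}\ge0\text{ on }Z_h\times\Theta\quad\Longrightarrow\quad\ell\circ p_{\pi,\rho}=0\text{ on }Z_h\times\Theta.\tag{7}$$

*Part 6. Discarding One Index.* Let $v$ be an initial segment of length $k-1<q$, and let $I\subset\{1,\dots,q\}$ be a nonempty set of indices not occurring in $v$. Write $vj$ for $v$ followed by $j$.

**Claim B.** There are $i\in I$ and $U\in\Omega$ with
$$\operatorname{rk}\Big[P_{vi}(\{U\})\cup\bigcup_{j\in I\setminus\{i\}}P_{vj}(\Omega)\Big]\le\operatorname{rk}\Big[\bigcup_{j\in I}P_{vj}(\Omega)\Big]-bd.$$

Fix a nonexceptional test $(\eta,\xi)$. Let $x\in X$ have this $\xi$, together with
$$\eta^{t'}=U^{t'}\xi\quad(t'<t),\qquad\eta^t=\eta,\qquad z_k^t=-1,\qquad\sigma=1,$$
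and all other coordinates zero. Say that an index $i\in\{1,\dots,m\}$ *accepts* a certificate if the set $C_i$ of its instance contains $\varepsilon x$ for all small $\varepsilon>0$.

All blocks before stage $t$ vanish at $x$. Inspection of the blocks $B_i^t$, together with (5), shows that, for $j\in I$:

(a) every index outside $I$ accepts all of $P_{vj}(Z_b)$;

(b) every index in $I\setminus\{j\}$ accepts all of $P_{vj}(\Omega)$;

(c) the index $j$ accepts all of $P_{vj}(Z_h^+)$, for $1\le h\le b$.

Indeed, in (a) and (b) the first nonzero entry is $-z_k^t=1$. In (b), this entry precedes $T^t$, because the index occurs after position $k$. In (c), the first nonzero entry is $T_h^t>0$.

Choose $\bar p_j$ in the relative interior of $\operatorname{cone}P_{vj}(Z_b)$, and put $\bar p:=\sum_{j\in I}\bar p_j$. Its first coordinate is positive. Our certificates have value $0$, while $f(\varepsilon x)<0$ for small $\varepsilon>0$. Thus, by (4), $\bar p$ cannot be a nonnegative combination of accepted certificates for each of the $m$ indices. Let $i$ be an index for which it is not. By (a), $i\in I$.

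Give each pair $\omega=(\pi,\rho)$, with $\pi$ beginning with $vi$, a level $h(\omega)\in\{1,\dots,b\}$, initially $1$. Consider
$$K:=\operatorname{cone}\Big[\bigcup_{j\in I\setminus\{i\}}P_{vj}(\Omega)\ \cup\ \bigcup_\omega p_\omega(Z^+_{h(\omega)}\times\Theta)\Big].$$
By (b) and (c), $\bar p\notin K$. However, $\operatorname{cl}K$ contains each $p_\omega(Z_{h(\omega)}\times\Theta)$, hence each $P_{vj}(Z_b)$ with $j\in I$, and hence $\bar p$. So there is a linear functional $\ell$ that is nonnegative on $\operatorname{cl}K$, not identically zero on $K$, and zero at $\bar p$ (Ref. 13, Section 11).

It follows that $\ell(\bar p_j)=0$ for all $j\in I$. By the choice of $\bar p_j$, the functional $\ell$ vanishes on every $P_{vj}(Z_b)$. Now, (7) shows that $\ell$ vanishes on $P_{vj}(\Omega)$ for $j\in I\setminus\{i\}$, and on every $p_\omega(Z_{h(\omega)}\times\Theta)$. Since $\ell$ is not zero on $K$, there is an $\omega$ for which $\ell\circ p_\omega$ is not identically zero on $Z_{h(\omega)-1}\times\Theta$.

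Record $\ell$ for this $\omega$ and this level, raise $h(\omega)$ by one, and repeat with the same $\bar p$ and $i$. Stop when some level exceeds $b$. We then have one pair $\omega$ and functionals $\ell^1,\dots,\ell^b$ such that:

(d) each $\ell^h$ vanishes on $P_{vi}(Z_b)$ and on $P_{vj}(\Omega)$ for $j\in I\setminus\{i\}$;

(e) $\ell^h\circ p_\omega$ vanishes on $Z_h\times\Theta$, but not identically on $Z_{h-1}\times\Theta$.

Conditions (d) and (e) are semialgebraic. On some open box of tests, we may therefore take $i,\omega$ fixed and $\ell^1,\dots,\ell^b$ analytic in $\tau$. Apply Claim A to $p_\omega$ with $H=\{1,\dots,b\}$. We get a matrix $U$ and, for each $h$, a group of $d$ functionals that are independent on $W_{h-1}(U)$. By (e), this group vanishes on $W_h(U)$.

Since $W_0(U)\supset\cdots\supset W_b(U)$, all $bd$ functionals are independent on $W_0(U)\subset\operatorname{span}P_{vi}(\Omega)$. By (d), they vanish on the set on the left side of Claim B. This proves the claim.

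*Part 7. Completion of (ii).* Start with $v=\varnothing$ and $I=\{1,\dots,q\}$. Apply Claim B a total of $q-1$ times, each time deleting $i$ from $I$ and ignoring $U$. Call the surviving index $\pi(1)$. Then,
$$\operatorname{rk}P_{\pi(1)}(\Omega)\le\operatorname{rk}P_\varnothing(\Omega)-(q-1)bd.$$
The matrix $U$ still ranges over all of $\Omega$, and the deleted indices are available again for position $2$. Repeat with $v=\pi(1)$ and these $q-1$ indices, and continue in this way. We obtain a permutation $\pi$ with
$$\operatorname{rk}P_\pi(\Omega)\le\operatorname{rk}P_\varnothing(\Omega)-\binom q2bd.$$
One more application, with $k=q$ and $I=\{\pi(q)\}$, fixes $U$ and gains another $bd$. This proves (6), and hence (2).

For $n\ge2m^3$, take
$$b=m,\qquad d=\lceil n/2\rceil-1,\qquad R=\lfloor n/(4m)\rfloor.$$
Then (3) holds, because $2mR\le\lfloor n/2\rfloor$ and $2\kappa\le m^2$. Moreover, $n\ge16$, and
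$$\kappa\ge2m^2/9,\qquad R\ge n/(6m),\qquad d\ge7n/16,\qquad m\le m^2n^2/512.$$
Therefore,
$$D\ge(7/432-1/512)\,m^2n^2\ge m^2n^2/72.$$

*Part 8. Statement (iii).* Put $r:=(m-1)n$. Let $w$ consist of vectors $y_1,\dots,y_m\in X$ and affine maps $A_1,\dots,A_m:X\to\mathbb R^r$ with $\sum_iA_i=0$. This gives the stated size. Define
$$\varphi_0(f,w):=-f^*\Big(-\sum_iy_i\Big),$$
$$\varphi_i(S,w):=\sup\{c\in\mathbb R:(A_ix,\ c+\langle x,y_i\rangle)\preceq0\text{ for all }x\in S\}.$$
The displayed condition describes the hypograph of $\varphi_i(S,\cdot)$ and is convex in $(w,c)$. Thus, (D1) and (D2) hold, and the dual is semialgebraic.

If no term equals $-\infty$ and $x\in C$, then the vectors $A_ix\preceq0$ sum to zero, so they all vanish. Hence, $\varphi_i(C_i,w)\le-\langle x,y_i\rangle$, and (D3) follows.

For exactness, let $\bar x$ solve (OP1), and start with $F_i:=C_i$. If the relative interiors of the $F_i$ have no common point, separate $\prod_iF_i$ from the diagonal of $X^m$ (Ref. 13, Theorem 11.2). This yields $u_i\in N_{F_i}(\bar x)$ with $\sum_iu_i=0$, such that $(u_1,\dots,u_m)$ does not vanish identically on $\prod_iF_i$.

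Take $\langle u_i,\cdot-\bar x\rangle$ as the next component of $A_i$, and intersect $F_i$ with its zero set. The intersection of the $F_i$ is still $C$. The successive tuples $(u_1,\dots,u_m)$ are linearly independent, because each vanishes on all later products. They lie in a space of dimension $r$, so the process stops within $r$ steps. Set the unused components of the $A_i$ equal to zero.

The relative interiors of the $F_i$ now meet, and $\operatorname{int}(\operatorname{dom}f)$ meets $C$. The sum rule (Ref. 13, Theorem 23.8) gives $y_i\in N_{F_i}(\bar x)$ with $-\sum_iy_i\in\partial f(\bar x)$. For the resulting $w$,
$$\varphi_i(C_i,w)=-\langle\bar x,y_i\rangle,\qquad\varphi_0(f,w)=f(\bar x)+\Big\langle\bar x,\sum_iy_i\Big\rangle.$$
Hence, $\Phi(w)=\alpha$, and the proof is complete. □

**Remark 2.1.** Let $D(m,n)$ be the least size of an exact semialgebraic separable dual. In (2), take $d=\lceil n/2\rceil-1$ and $R$ maximal, and let first $n$ and then $b$ tend to infinity. Together with (iii), this gives
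$$\frac{m^2-3m+4}{8}\le\liminf_{n\to\infty}\frac{D(m,n)}{n^2}\le\limsup_{n\to\infty}\frac{D(m,n)}{n^2}\le(m-1)^2.$$
The two ends differ by a factor of less than $10$ for every $m\ge2$. The lower bound uses attainment only for the problem of projecting one fixed point onto an intersection of convex semialgebraic sets.

**Remark 2.2.** Some relation between $m$ and $n$ is needed for a bound of order $m^2n^2$. If $m>n$, the Helly theorem shows that $\bar x$ minimizes $f$ over the intersection of $n$ of the sets. Part 8 then works with $r=(n-1)n$ and gives $D(m,n)\le mn^3$. We have not determined the order of $D(m,n)$ for $n<2m^3$, nor whether (ii) holds without semialgebraicity.

## References

1. BAUSCHKE, H. H., *Proof of a Conjecture by Deutsch, Li, and Swetits on Duality of Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 102, pp. 697–703, 1999.
2. DEUTSCH, F., LI, W., and SWETITS, J., *Fenchel Duality and the Strong Conical Hull Intersection Property*, Journal of Optimization Theory and Applications, Vol. 102, pp. 681–695, 1999.
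3. BORWEIN, J. M., and WOLKOWICZ, H., *Regularizing the Abstract Convex Program*, Journal of Mathematical Analysis and Applications, Vol. 83, pp. 495–530, 1981.
4. RAMANA, M. V., *An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications*, Mathematical Programming, Vol. 77, pp. 129–162, 1997.
5. LIU, M., and PATAKI, G., *Exact Duals and Short Certificates of Infeasibility and Weak Infeasibility in Conic Linear Programming*, Mathematical Programming, Vol. 167, pp. 435–480, 2018.
6. STURM, J. F., *Error Bounds for Linear Matrix Inequalities*, SIAM Journal on Optimization, Vol. 10, pp. 1228–1248, 2000.
7. MOUNT, K., and REITER, S., *The Informational Size of Message Spaces*, Journal of Economic Theory, Vol. 8, pp. 161–192, 1974.
8. RYU, E. K., *Uniqueness of DRS as the 2 Operator Resolvent-Splitting and Impossibility of 3 Operator Resolvent-Splitting*, Mathematical Programming, Vol. 182, pp. 233–273, 2020.
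9. MALITSKY, Y., and TAM, M. K., *Resolvent Splitting for Sums of Monotone Operators with Minimal Lifting*, Mathematical Programming, Vol. 201, pp. 231–262, 2023.
10. BOCHNAK, J., COSTE, M., and ROY, M. F., *Real Algebraic Geometry*, Springer Verlag, Berlin, Germany, 1998.
11. VAN DEN DRIES, L., *Tame Topology and O-Minimal Structures*, Cambridge University Press, Cambridge, England, 1998.
12. KALAI, G., and WIGDERSON, A., *Neighborly Embedded Manifolds*, Discrete and Computational Geometry, Vol. 40, pp. 319–324, 2008.
13. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
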